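# Cluster sampling from bounded-degree graphs at almost linear average cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based estimation from a snowball sample relies on the ancestors of the observed units, many of which lie outside the sample. We construct a link-tracing procedure that removes this difficulty. Given permanent random numbers, it partitions any connected undirected graph, of known order $N$ and with known degree bound $d$, into clusters, and it finds the whole cluster of any initial node. For any $n\le N$ and fixed $\varepsilon>0$, with probability at least $1-1/N$, all the clusters have between $n$ and $2n$ nodes, and the number of nodes surveyed, averaged over the initial node, is at most $n^{1+\varepsilon}(d\log N)^{C(\varepsilon)}$. The earlier constructions known to us have cost bounds at least quadratic in $n$. Under any known initial design, one obtains an ordinary cluster sample with known inclusion probabilities of all orders. The clusters need not be connected, and the constants are large.

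## 1 Introduction

In *link-tracing* sampling from a graph $G=(U,A)$, to *survey* a node is to learn its neighbours, any of which may be surveyed next. The best known example is $T$-wave *snowball sampling (SBS)*. An *ancestor* of a unit is an initial node that would lead to its observation. The ancestors determine the inclusion probability of the unit, but the sample need not reveal them. Handcock and Gile (2010) identify this as a severe limitation of design-based inference for link tracing.

Oguz-Alper and Zhang (2020) consider three responses: surveying additional waves, using a fixed subset of ancestors that can be identified from each of its members, or letting the subset depend on the realised sample. The first two are expensive. In a 3-regular graph without short cycles, $T$ waves survey about $2^T$ nodes, whereas the restricted ancestor set of their Corollary 1 has about $2^{T/2}$ nodes. Thus $n$ known ancestors cost about $n^2$ surveys. They name hybrids of breadth-first and depth-first observation as a topic for further research.

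The ideal situation occurs for the networks of adaptive cluster sampling (Thompson, 1990). These partition the population, and each is found in full from any of its members, so that it serves as its own ancestor set. However, their sizes are dictated by the population. Can one *create* such a partition in an unknown graph, with clusters of a chosen size $n$, at a cost close to $n$ per cluster?

We show that one can, in any connected undirected graph of known order $N$ and degree bound $d$. For any fixed $\varepsilon>0$ and with high probability, the cost averaged over the initial node is at most $n^{1+\varepsilon}(d\log N)^{C(\varepsilon)}$. The exponent of $n$ cannot be less than one. The partition is fixed by *permanent random numbers* attached to the node labels (Ohlsson, 1995). Two field teams that start from different members of a cluster return the same cluster without communicating.

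The closest earlier work concerns local computation algorithms. Levi et al. (2020) and Lenzen and Levi (2018) partition bounded-degree graphs by assigning nodes to nearby random centres. Finding the centre of one node costs about $n$ surveys, and listing a cluster requires this for each member, which gives bounds of order $n^2$ or more. The partition oracles of Hassidim et al. (2009) also cut few edges, but apply only to special classes such as minor-free graphs. Random walk designs control the distribution of the individual draws (Thompson, 2006; Chierichetti and Haddadan, 2018), and Ben-Eliezer et al. (2022) obtain nearly uniform draws by exploiting a core–periphery structure. These sampling methods do not provide ancestor sets.

Our main tool is a theorem on random circuits. Pair up at random the edge ends at each node of a multigraph with even degrees. This decomposes the edges into circuits, which can be followed from any point in either direction. We prove that, with high probability, every node lies on a circuit that reaches a given target set, provided the effective resistances to that set are polylogarithmically small. The proof adapts the analysis of approximate Gaussian elimination by Kyng and Sachdeva (2016). Long cycles in a related lattice model have been established by different methods (Elboim and Sly, 2022). To apply the theorem, we show that any connected graph can be given low resistance by shortcuts that are discoverable from both ends.

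Section 2 develops the procedure. Section 3 applies it to graph totals, and Section 4 shows that breadth-first observation cannot achieve the same. Final remarks are given in Section 5, and the proofs in the Appendix.

## 2 Theory

Let $G=(U,A)$ be a connected simple undirected graph with $N\ge3$ nodes and degrees at most $d$, where $d\ge2$. The nodes have distinct ordered labels. Each label carries an independent uniform random number, from which any number of independent random variables can be derived.

A link-tracing procedure started from $i$ surveys $i$, and thereafter only neighbours of surveyed nodes. Its *cost* $c(i)$ is the number of distinct nodes surveyed. Computation is not counted. Logarithms are natural unless indicated otherwise.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $C$ with the following property. Given $N$, $d$ and $1\le n\le N$, there is a link-tracing procedure, deterministic given the permanent random numbers, that returns a set $\beta(i)$ of surveyed nodes from any initial node $i$. For every $G$ as above:*

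*(a) for all values of the random numbers, $i\in\beta(i)$, and $\beta(j)=\beta(i)$ for every $j\in\beta(i)$;*

*(b) with probability at least $1-1/N$, we have $n\le|\beta(i)|<2n$ for all $i$, and*

$$\frac1N\sum_{i\in U}c(i)\le n^{1+\varepsilon}(d\log N)^C .$$

The construction has three steps.

**I** Add shortcuts to $G$. A shortcut that costs about $L$ surveys is attempted by only about one node in $L$.

**II** Pair the edge ends at each node at random. Every node then lies on a long circuit, so that distant nodes can discover each other at a cost close to their separation along it.

**III** Use the circuits to assign nodes to parents in a hierarchy of increasingly sparse random sets. The descendants of a root form a *family*, which is cut into clusters.

Throughout, let $k=\lceil2/\varepsilon\rceil$ and $m=80k^2$. Let $v$ be the least power of two with

$$v\ge n^{1+\varepsilon}(d\log N)^{C_0},$$

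where the constant $C_0=C_0(\varepsilon)\ge1$ is chosen in the proof of Theorem 1. If $N\le v$, survey the whole graph and treat $U$ as one family. For the rest of this section, assume $N>v$.

We write $x\lesssim x'$ if $x\le(d\log N)^{C'}x'$, where $C'$ depends on $\varepsilon$ but not on $C_0$. *With high probability* means with probability $1-O(N^{-3})$, where the implied constant likewise depends only on $\varepsilon$. For a multigraph $H$ and a real function $f$ on its nodes, let

$$\mathcal E_H(f)=\sum_{\text{edges }\{i,j\}\text{ of }H}\{f(i)-f(j)\}^2 .$$

### 2.1 Step I: shortcuts

Let $X_t$ be the continuous-time random walk that crosses each edge of $G$ at rate one. Let $w_\lambda(i,j)$ be the probability that the walk from $i$ is at $j$ at an independent exponential time of rate $\lambda$. The matrix $w_\lambda$ is symmetric and stochastic.

**Lemma 1.** *For any $i$, $\lambda>0$ and $L\ge2$, there is a deterministic link-tracing procedure from $i$ that surveys at most $2L$ nodes, including every $j$ with $w_\lambda(i,j)\ge1/L$.*

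The procedure is the push method of Andersen et al. (2006), with mass retained at the nodes as in the divisible sandpile of Levine and Peres (2009). Its cost bound does not depend on $\lambda$.

Put $\lambda_p=v^{2p/m-2}$ for $p=0,\dots,m$, and let $L$ range over $2,4,8,\dots,v$. Let $B_L(i)$ be the union of the sets surveyed in Lemma 1 for $\lambda_0,\dots,\lambda_{m-1}$, so that $|B_L(i)|\le2mL$. Write $i\sim_Lj$ if $i\ne j$, $j\in B_L(i)$ and $i\in B_L(j)$. Define

$$\mathcal F(f)=\mathcal E_G(f)+\sum_L\frac1{L^2}\sum_{(i,j):\,i\sim_Lj}\{f(i)-f(j)\}^2+\frac1v\sum_{i}f(i)^2 .$$

**Lemma 2.** *If $N>v$, then $f(o)^2\le\Gamma\,\mathcal F(f)$ for every $f$ and every node $o$, where $\Gamma=144\,m\,225^{m^2}v^{5/m}$.*

Let $b=\lceil1024\,m\Gamma\log N\rceil$ and $q_L=\min(1,b/L)$. At each scale $L$, mark each node red with probability $q_L$ and, independently, blue with probability $q_L$. For each $L$ and each ordered pair with $i\sim_Lj$, $i$ red and $j$ blue at that scale, add an edge between $i$ and $j$. Finally, replace every old or new edge by $\mu$ parallel copies. Here $\mu$ is the least positive even integer such that

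$$\mu\ge8\cdot10^5\,\Gamma\log^2N\,\log D,\qquad\text{where } D=\mu(d+8mb\log_2v).$$

Denote the resulting multigraph by $G^+$. Its degrees are even. Since $d,v\le N$, we have

$$b\lesssim v^{5/m},\qquad\mu\lesssim v^{5/m},\qquad D\lesssim v^{10/m}.\tag{1}$$

To *open* a node $i$ is to list its edges in $G^+$. For this one surveys $i$ and, at each scale where $i$ is marked, computes $B_L(i)$ and the sets $B_L(j)$ of its marked members. Let $c_0(i)$ be the cost of doing so.

**Lemma 3.** *Let $N>v$, and let $Z$ be a Bernoulli sample from $U$ with probability $q_v$, independent of the permanent random numbers. With high probability:*

*(a) all the degrees of $G^+$ are at most $D$, and $\sum_ic_0(i)\lesssim b^2N$;*

*(b) $f(o)^2\le(4\Gamma/\mu)\,\mathcal E_{G^+}(f)$ for every node $o$ and every $f$ that vanishes on $Z$.*

Part (b) says that the effective resistance from any node to $Z$ is at most $4\Gamma/\mu$. The set $Z$ is used only in the analysis.

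### 2.2 Step II: circuits

Let $H$ be a multigraph with even degrees. Independently at each node, choose a uniformly random perfect matching of the incident edge ends. A traveller who arrives by one end leaves by its partner. This decomposes the edges into closed trails, which we call *circuits*.

**Theorem 2.** *Let $H$ have at most $N$ nodes and even degrees at most $D$, where $N,D\ge3$. Let $Z$ be a set of nodes. Suppose that $f(i)^2\le\rho\,\mathcal E_H(f)$ for every node $i$ and every $f$ that vanishes on $Z$, where*

$$0<\rho\le\big(2\cdot10^5\log^2N\,\log D\big)^{-1}.$$

*Then, with probability at least $1-6N^{-3}$, every node lies on a circuit that meets $Z$.*

A circuit is not a Markov chain, since it must respect the pairings at every node it revisits. The proof avoids following it. Instead, the nodes are eliminated in random order, and the pairings are shown to preserve the resistances approximately.

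In $G^+$, let the matching at $i$ be determined by the permanent random number of $i$ and its sorted list of edges. It is therefore known once $i$ is opened.

**Corollary 1.** *If $N>v$, then with high probability every node lies on a circuit of $G^+$ that has at least $v/(bD)$ distinct nodes.*

### 2.3 Step III: clusters

Each node lies on many circuits, and following all of them from every member of a cluster would again have quadratic cost. We therefore let only a few nodes follow the circuits far. Put

$$\eta=\lceil32\log N\rceil,\qquad a=\max(\eta,\lceil n^{1/k}\rceil),\qquad R=8Da,\qquad\ell_t=\eta R^t .$$

For $t=1,\dots,k$, let $\mathcal N_t(i)$ consist of the nodes joined to $i$ by a stretch of a circuit that has at most $\ell_t$ distinct nodes, including $i$ itself. Two properties are immediate.

- The relation is symmetric: $j\in\mathcal N_t(i)$ iff $i\in\mathcal N_t(j)$.
- One can compute $\mathcal N_t(i)$ by opening only its members. Follow the circuit from each edge end at $i$, until it closes or an $(\ell_t+1)$-th distinct node appears.

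Let $Z_0=U$, and let $Z_1,\dots,Z_k$ be independent Bernoulli samples with probabilities $R^{-1},\dots,R^{-k}$. Form a forest on the pairs $(i,t)$ with $i\in Z_t$. The *parent* of $(i,t-1)$ is $(j,t)$, where $j$ is chosen uniformly from $Z_t\cap\mathcal N_t(i)$. A pair with no such candidate, or with $t=k$, is a *root*. All these choices are made by the permanent random numbers. The *family* of a root consists of the nodes $i$ for which $(i,0)$ belongs to its tree.

The procedure from an initial node $i$ is as follows.

1. Follow the parents from $(i,0)$ to the root.
2. List the tree of this root from the top down. To find the children of $(j,t)$, compute $\mathcal N_t(j)$, and then the parent of $(i',t-1)$ for each $i'\in Z_{t-1}\cap\mathcal N_t(j)$.
3. Sort the family by label and cut it into consecutive blocks of $n$ nodes, joining any remainder to the last block. A family with fewer than $n$ nodes is one block. Return the block $\beta(i)$ that contains $i$.

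**Lemma 4.** *Suppose $N>v\ge bD\ell_k$. With high probability, every family has between $n$ and $(2D\eta R)^k$ nodes, and each node is opened in the listing of at most $8kD^2\eta^2R$ families.*

Theorem 1 follows from Lemmas 3 and 4; see the Appendix.

All the members of a family survey exactly the same nodes. One may therefore impose a hard budget, and return $\{i\}$ if it would be exceeded. The result is still a partition. On the event in Theorem 1(b), a budget of $1/\delta$ times the stated bound turns at most $\delta N$ nodes into singletons, by Markov's inequality.

## 3 Cluster sampling for graph totals

Let $\Omega$ be a collection of induced motifs of connected subgraphs, each of order at most $\omega$, and let $\theta=\sum_{\kappa\in\Omega}y_\kappa$. We assume that $y_\kappa$ is known once the nodes of $\kappa$ are surveyed. Let $\beta_\kappa$ be the cluster that contains the node of $\kappa$ with the least label.

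Given an initial sample $s_0$, find $\beta(i)$ for each $i\in s_0$, and survey all the nodes within distance $\omega-1$ of these clusters. Every motif with $\beta_\kappa\cap s_0\ne\emptyset$ is then observed together with $\beta_\kappa$. Denote these motifs by $\Omega_s$. Given the permanent random numbers, let

$$\pi_{(\kappa)}=\Pr(\beta_\kappa\cap s_0\ne\emptyset),\qquad\pi_{(\kappa\kappa')}=\Pr(\beta_\kappa\cap s_0\ne\emptyset,\ \beta_{\kappa'}\cap s_0\ne\emptyset).$$

For the motifs in $\Omega_s$, these probabilities and those of higher order can be calculated from the initial design. Hence so can

$$\hat\theta=\sum_{\kappa\in\Omega_s}\frac{y_\kappa}{\pi_{(\kappa)}},\qquad\hat V=\sum_{\kappa,\kappa'\in\Omega_s}\Big(\frac1{\pi_{(\kappa)}\pi_{(\kappa')}}-\frac1{\pi_{(\kappa\kappa')}}\Big)y_\kappa y_{\kappa'} .$$

**Corollary 2.** *In the setting of Theorem 1, select $s_0$ by a known design with positive inclusion probabilities, independently of the permanent random numbers. The following hold given those numbers.*

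*(a) The estimator $\hat\theta$ is design-unbiased. If the initial design has positive second-order inclusion probabilities, then $\hat V$ is unbiased for $V(\hat\theta)$.*

*(b) Suppose $s_0$ is a simple random sample of size $n_0$, and the event in Theorem 1(b) holds. Then the expected cost is at most $n_0\{n^{1+\varepsilon}(d\log N)^C+2nd^\omega\}$. If the $y_\kappa$ are modelled as uncorrelated, with mean zero and variances $\sigma_\kappa^2$, independently of the sampling, then the anticipated variance of $\hat\theta$ is at most $N\sum_\kappa\sigma^2_\kappa/(n_0n)$.*

For node totals with a common variance $\sigma^2$, the last bound is $N^2\sigma^2/(n_0n)$. For comparison, suppose the values are independent and are observed at $B$ nodes on average, by a design that does not depend on them. The bound of Godambe and Joshi (1965) shows that any design-unbiased estimator has anticipated variance at least $\sigma^2(N^2/B-N)$. Under this model, and for expected costs at most $N/2$, our strategy is thus optimal up to a factor $n^\varepsilon(d\log N)^{O_\varepsilon(1)}$.

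The degree bound can be dropped if the units to be clustered are the edges, each with its own permanent random number.

**Corollary 3.** *Let $G$ be connected, with arbitrary degrees and $n\le|A|\le\bar N$, where $\bar N\ge3$ is known. Then Theorem 1 holds for a partition of $A$, found from any initial edge, with probability at least $1-1/\bar N$ in part (b). The number of nodes surveyed, averaged over the initial edge, is then at most $2n^{1+\varepsilon}(4\log\bar N)^C$.*

## 4 Comparison with SBS

One may ask whether SBS could do the same with a well-chosen number of waves. Take a complete binary tree of depth $r\ge1$, and attach to each of its nodes a path of $2r$ further nodes. This graph has degrees at most 4 and $N=(2r+1)(2^{r+1}-1)$ nodes.

**Lemma 5.** *In this graph, let $4r\le n\le N$, and take any partition into clusters with sizes in $[n,2n)$. Suppose the nodes surveyed from each $i$ form a ball centred at $i$ that contains the cluster of $i$. Then the average cost is at least $N/\{4(2r+1)^2\}$.*

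The radius may depend on $i$ and even on the whole graph. SBS thus needs at least of order $N/\log^2N$ surveys here, whereas Theorem 1 needs at most $n^{1+\varepsilon}(4\log N)^C$.

## 5 Final remarks

In connected undirected graphs of bounded degree, unknown ancestors can be avoided by the choice of observation procedure. Link tracing can implement cluster sampling, under any known initial design, at an average cost that is almost linear in the cluster size apart from powers of $\log N$.

The result has several limitations. The constants are far too large for direct use in the field. The cost is bounded on average over the initial node, unless some singleton clusters are accepted. The clusters need not be connected, and the procedure requires reciprocal observation of the edges. As with any cluster sample, positive correlation within the clusters reduces the efficiency.

Theorem 1(a) and Corollary 2(a) do not depend on the values of the tuning parameters, provided $\mu$ is even. One can therefore try much smaller values without risking design-unbiasedness. It remains open whether the factors $n^\varepsilon$ and $\log N$ can be removed, and whether connected clusters can be found at a similar cost.

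## Appendix: Proofs

We use the following standard results, where $\preceq$ is the semidefinite order.

*Resistance* (Lyons and Peres, 2016, Chapter 2). The time that $X$, started at $i$, spends at $i$ before hitting a nonempty set $Y\not\ni i$ is exponential. Its mean is the effective resistance from $i$ to $Y$, which is at most their graph distance. Its rate is the minimum of $\mathcal E_G(f)$ subject to $f(i)=0$ and $f=1$ on $Y$.

*Chernoff bounds.* A sum of independent Bernoulli variables with mean at least $x$ is below $x/2$ with probability at most $e^{-x/8}$. If its mean is at most $x$, it exceeds $2x$ with probability at most $e^{-x/3}$.

*Matrix Chernoff bound* (Tropp, 2012, Theorem 1.1). Let independent positive semidefinite matrices of dimension at most $N$ have norms at most $1/(32\log N)$ and expected sum $I$. Then their sum is $\succeq I/2$ with probability at least $1-N^{-3}$.

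*Trace inequality* (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $Y$ and a random symmetric matrix $\Delta$, we have $E\operatorname{tr}e^{Y+\Delta}\le\operatorname{tr}\exp(Y+\log Ee^\Delta)$. The trace exponential is monotone, $\log x\le x-1$, and $e^x\le1+x+x^2$ on $[-1,1]$. Hence

$$E\operatorname{tr}e^{Y+\Delta}\le\operatorname{tr}\exp\{Y+E\Delta+E(\Delta^2)\}\qquad\text{if }\|\Delta\|\le1.\tag{2}$$

### Lemma 1

*Proof.* Start with the vectors $g=0$ and $r=\mathbf 1_{\{i\}}$. While some node has $r(z)\ge1/L$, take the one with the least label, survey it, and remove mass $1/(2L)$ from $r(z)$. Let $d_z$ be its degree. Add a fraction $\lambda/(\lambda+d_z)$ of this mass to $g(z)$, and a fraction $1/(\lambda+d_z)$ to $r(z')$ for each neighbour $z'$.

Conditioning on the first jump of the walk from $z$ shows that each operation preserves the identity

$$w_\lambda(i,j)=g(j)+\sum_zr(z)\,w_\lambda(z,j).$$

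Each operation reduces $\sum_zr(z)$ by at least $\lambda/\{2L(\lambda+d)\}$, so the process terminates. Every surveyed node retains $r(z)\ge1/(2L)$, so there are at most $2L$ of them. At termination, $r<1/L$ everywhere and $g(j)=0$ for any unsurveyed $j$. The columns of $w_\lambda$ sum to one, so $w_\lambda(i,j)<1/L$ for such $j$. ∎

### Lemma 2

*Proof.* Define

$$\mathcal W(f)=\sum_{p=0}^{m-1}\sum_{i,j}w_{\lambda_p}(i,j)^2\{f(i)-f(j)\}^2 .$$

If $i\neq j$ and $w_{\lambda_p}(i,j)\ge1/v$, take the least scale $L$ with $w_{\lambda_p}(i,j)\ge1/L$. Then $i\sim_Lj$ by Lemma 1 and symmetry, and $w_{\lambda_p}(i,j)^2\le4/L^2$. For each $p$, the remaining pairs contribute at most

$$\frac2v\sum_{i,j}w_{\lambda_p}(i,j)\{f(i)^2+f(j)^2\}=\frac4v\sum_if(i)^2 .$$

Hence $\mathcal E_G+\mathcal W\le4m\mathcal F$.

We shall prove that, if $0\le f\le1$, $f(o)=1$ and $f$ is positive on at most $v$ nodes, then

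$$\mathcal E_G(f)+\mathcal W(f)\ge\tfrac19\,225^{-m^2}v^{-5/m}.\tag{3}$$

This implies the lemma. Indeed, take a general $f$ scaled so that $f(o)=1$. If more than $v$ nodes have $f>1/2$, then $\mathcal F(f)\ge1/4$. Otherwise apply (3) to $\min\{1,(2f-1)_+\}$, whose differences are at most twice those of $f$.

*Choice of scale.* Let $f$ be as in (3). It vanishes somewhere, since $N>v$. For $h=0,\dots,K$, where $K=m^2$, put $\delta_h=5^{-h}$ and $\gamma_h=3^{-h-1}$. Let $\sigma_h$ be the first time that $|f(X_t)-f(X_0)|\ge\delta_h$, and let

$$Q_h(\lambda)=\{i:f(i)\ge\delta_h,\ E_i\,e^{-\lambda\sigma_h}\ge\gamma_h\}.$$

These sets increase with $h$ and have at most $v$ nodes.

From $o$, the time $\sigma_0$ is the exit time from the support of $f$. Each node of the support is within distance $v$ of its complement, so $E_o\sigma_0\le v^2$. Jensen's inequality gives $E_oe^{-\lambda_0\sigma_0}\ge1/e$, so $o\in Q_0(\lambda_0)$.

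We may assume $\mathcal E_G(f)<\gamma_K\delta_K^2$, since (3) holds otherwise. Then $f$ changes by less than $\delta_K$ across every edge. Moreover, if $f(i)\ge\delta_K$, the test function $\min\{1,|f-f(i)|/\delta_K\}$ shows that the time spent at $i$ before $\sigma_K$ is exponential with rate less than $\gamma_K$. Thus $E_ie^{-\sigma_K}<\gamma_K$. As $\lambda_m=1$, the set $Q_K(\lambda_m)$ is empty.

It follows that, for some $p<m$, the set $Q_{pm}(\lambda_p)$ is nonempty and $Q_{(p+1)m}(\lambda_{p+1})$ is empty. Put $\lambda=\lambda_p$ and $\alpha=v^{2/m}$. By the pigeonhole principle, some $h$ with $pm\le h<(p+1)m$ satisfies

$$Q_h(\lambda)\ne\emptyset,\qquad|Q_{h+1}(\lambda)|\le v^{1/m}|Q_h(\lambda)|,\qquad Q_{h+1}(\alpha\lambda)=\emptyset.\tag{4}$$

*The walk at this scale.* Write $\delta=\delta_{h+1}$, $\gamma=\gamma_{h+1}$ and $Q=Q_{h+1}(\lambda)$. Start the walk at any $i\in Q_h(\lambda)$, so that $f(i)\ge5\delta$. Let $S$ be the first time that $|f(X_t)-f(i)|\ge2\delta$. Let $S'$ be the first later time that $|f(X_t)-f(X_S)|\ge\delta$. Both are finite almost surely. Since jumps change $f$ by less than $\delta$,

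$$\delta<|f(X_t)-f(i)|<4\delta\quad\text{and}\quad f(X_t)>\delta\qquad\text{for }S\le t<S'.\tag{5}$$

In particular, $S'\le\sigma_h$.

Let $F$ be the event that the walk stays in $Q$ throughout $[S,S')$. Off $F$, consider the first time in this interval at which it is outside $Q$. By (5), its position $j$ then has $f(j)>\delta$, so $E_je^{-\lambda\sigma_{h+1}}<\gamma$. Also by (5), $f$ must move by more than $\delta$ from $f(j)$ by time $\sigma_h$. The strong Markov property gives $E_i(\mathbf 1_{F^c}e^{-\lambda\sigma_h})\le\gamma$. Since $\gamma_h=3\gamma$,

$$E_i(\mathbf 1_Fe^{-\lambda S})\ge E_i(\mathbf 1_Fe^{-\lambda\sigma_h})\ge2\gamma .$$

Next, $f(X_S)>\delta$ and $Q_{h+1}(\alpha\lambda)$ is empty, so $E_ie^{-\alpha\lambda(S'-S)}\le\gamma$.

Let $Y_i=\{j\in Q:|f(j)-f(i)|>\delta\}$. On $F$, the walk is in $Y_i$ throughout $[S,S')$. Using $1-e^{-\alpha x}\le\alpha(1-e^{-x})$ for $x\ge 0$, we obtain

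$$\begin{aligned}\sum_{j\in Y_i}w_\lambda(i,j)&\ge E_i\big[\mathbf 1_Fe^{-\lambda S}\{1-e^{-\lambda(S'-S)}\}\big]\\&\ge\frac1\alpha E_i\big[\mathbf 1_Fe^{-\lambda S}\{1-e^{-\alpha\lambda(S'-S)}\}\big]\ge\frac\gamma\alpha .\end{aligned}$$

By the Cauchy–Schwarz inequality, $\sum_{j\in Y_i}w_\lambda(i,j)^2\ge\gamma^2/(\alpha^2|Q|)$. Summing over $i\in Q_h(\lambda)$ and using (4) gives

$$\mathcal W(f)\ge\frac{\delta^2\gamma^2}{\alpha^2v^{1/m}}\ge\delta_K^2\gamma_K^2\,v^{-5/m},$$

which is (3). ∎

### Lemma 3

*Proof.* (a) By the Chernoff bounds, the following hold with high probability for every scale $L$ and both colours. Each $B_L(i)$ contains at most $4mb$ nodes of that colour, and $U$ contains at most $2bN/L$ such nodes. The degree bound follows, and

$$\sum_ic_0(i)\le N+\sum_L\frac{4bN}L(1+8mb)\,2mL\lesssim b^2N .$$

(b) We use the sampling argument of Spielman and Srivastava (2011). Suppose a positive definite quadratic form $\mathcal Q$ is a sum of nonnegative forms $\mathcal Q_s$. Retain each independently with probability $q_s$, and divide the retained forms by $q_s$. If

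$$\mathcal Q_s\le\frac{q_s}{32\log N}\,\mathcal Q\qquad\text{whenever }q_s<1,\tag{6}$$

then the resulting form is at least $\mathcal Q/2$ with probability at least $1-N^{-3}$. This is the matrix Chernoff bound, after splitting the deterministic terms into sufficiently small parts.

First group the middle terms of $\mathcal F$ by $(i,L)$, and retain a group if $i$ is red at scale $L$. Keep all the other terms. By Lemma 2, any squared difference is at most $4\Gamma\mathcal F$, so each group is at most $(8m\Gamma/L)\mathcal F$. Thus (6) holds, and with high probability the resulting form satisfies $\mathcal F'\ge\mathcal F/2$.

Condition on red marks for which this and the red counts in (a) hold. Regroup the middle terms of $\mathcal F'$ by $(j,L)$, and retain a group if $j$ is blue at scale $L$. If $q_L<1$, the group is at most

$$\frac{4mb}{q_LL^2}\,8\Gamma\mathcal F'=\frac{32m\Gamma}L\,\mathcal F' .$$

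Retain the term $f(z)^2/v$, which is at most $(2\Gamma/v)\mathcal F'$, if $z\in Z$. Again (6) holds by the choice of $b$. With high probability, the resulting form satisfies $\mathcal F''\ge\mathcal F/4$.

The surviving middle terms are exactly the shortcuts, with weights $(q_LL)^{-2}\le1$. If $f$ vanishes on $Z$, then $\mathcal F''(f)\le\mathcal E_{G^+}(f)/\mu$, and Lemma 2 gives the claim. ∎

### Theorem 2

*Proof.* Fix a node $o\notin Z$. We show that the probability that no circuit through $o$ meets $Z$ is at most $2eN^{-4}$. A union bound then completes the proof.

*Elimination.* Eliminate the nodes outside $Z\cup\{o\}$ in uniformly random order. To eliminate a node, reveal its matching, join its edges accordingly, and discard any closed circuit so formed. Let $H_t$ be the multigraph after $t$ eliminations. Each of its edges represents a stretch of a circuit of $H$, and the degrees of the remaining nodes are unchanged.

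A node may have loops when it is eliminated. Following its matching through these loops induces a perfect matching of its non-loop edge ends. This induced matching is uniform, because its distribution is invariant under permutations of those ends.

Give the space of functions that vanish on $Z$ the inner product associated with $\mathcal E_H$, which is positive definite by assumption. Let $e_i$ represent evaluation at $i$. Then $\|e_i\|^2\le\rho$, and $e_i=0$ for $i\in Z$. Write $[x]=xx^\top$, and put

$$\mathcal L_t=\sum_{\text{edges }\{i,j\}\text{ of }H_t}[e_i-e_j],\qquad\text{so that }\mathcal L_0=I .$$

Suppose that $z$ is eliminated at step $t$ and has $q$ non-loop edges. Let $x_1,\dots,x_q$ be the vectors $e_j$ of their other ends, with mean $\bar x$. These edges contribute

$$\sum_s[e_z-x_s]=q[e_z-\bar x]+\mathcal C_z,\qquad\text{where }\mathcal C_z=\sum_s[x_s-\bar x].$$

They are replaced by $P=\sum[x_s-x_{s'}]$, summed over the matched pairs. Define $M_0=I$ and $M_t=M_{t-1}+P-\mathcal C_z$. Then $M_t$ equals $\mathcal L_t$ plus the terms $q[e_z-\bar x]$ of the first $t$ eliminations. Stop the process if $\|M_t-I\|>1/2$.

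Suppose $\|M_t-I\|\le1/2$. This has two consequences. First, $\mathcal L_t\preceq\frac32I$, so for the remaining nodes

$$\mathcal C_z\preceq\tfrac32I\qquad\text{and}\qquad\sum_z\mathcal C_z\preceq2\mathcal L_t\preceq3I.\tag{7}$$

Second, let $f$ be the indicator of a remaining node $i\notin Z$. Extend it to the eliminated nodes in reverse order, giving each the mean of the values at its neighbours at the time of elimination. All the additional terms of $M_t$ then vanish on $f$. Hence the number of non-loop edges at $i$ is

$$\langle f,\mathcal L_tf\rangle=\langle f,M_tf\rangle\ge\tfrac12\mathcal E_H(f)\ge\frac1{2\rho}.\tag{8}$$

If the process is never stopped, then $o$ has a non-loop edge after the last elimination, and this edge must lead to $Z$. It remains to bound the probability of stopping.

*One elimination.* Condition on the past and on $z$. Generate the matching by repeatedly removing a uniformly random pair from the set $J$ of unmatched indices. Let $r=|J|$. For $s\in J$, let $u_s$ be $x_s$ minus the mean over $J$, and put $\mathcal C_J=\sum_{s\in J}[u_s]$. The conditional expectation of $P$ is the contribution of the pairs already chosen plus $\frac r{r-1}\mathcal C_J$. Thus

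$$P-\mathcal C_z=\frac{\mathcal C_z}{q-1}+\sum_{r=q,q-2,\dots,4}\Delta_r ,$$

where the $\Delta_r$ are martingale differences.

When the pair $\{s,s'\}$ is removed, leaving $J'$, we have $\Delta_r=W-EW$, where

$$W=[u_s-u_{s'}]-\frac{r-2}{r-3}(\mathcal C_J-\mathcal C_{J'}),\qquad\mathcal C_J-\mathcal C_{J'}=[u_s]+[u_{s'}]+\frac{[u_s+u_{s'}]}{r-2}.$$

The second identity also shows that $\mathcal C_J\preceq\mathcal C_z$ throughout.

Let $B=[u_s]+[u_{s'}]$. Then $\|B\|\le8\rho$, $EB=2\mathcal C_J/r$ and $-4B\preceq W\preceq4B$. We may therefore write $W=B^{1/2}W_0B^{1/2}$ with $\|W_0\|\le4$, which gives $W^2\preceq128\rho B$. Consequently, given the earlier pairs,

$$\|\Delta_r\|\le64\rho,\qquad E(\Delta_r^2)\preceq\frac{256\rho}r\,\mathcal C_z .$$

Let $\tau=\pm12\log N$, so that $\|\tau\Delta_r\|\le1$. Apply (2) to the differences, from the last to the first. We have $\sum_r1/r\le\frac12\log D$, and $1/(q-1)\le4\rho$ by (8). For $Y=\tau(M_{t-1}-I)$, it follows that

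$$E\operatorname{tr}e^{Y+\tau(P-\mathcal C_z)}\le\operatorname{tr}\exp\big\{Y+(128\tau^2\rho\log D+4|\tau|\rho)\,\mathcal C_z\big\}\le\operatorname{tr}e^{Y+\mathcal C_z/6}.$$

*Averaging over the node.* Suppose that $z$ is uniform among $\nu$ nodes. By (7), the matrix $\Delta=\mathcal C_z/6$ has norm at most one, and $E\Delta+E(\Delta^2)\preceq2E\Delta\preceq I/\nu$. Another application of (2) gives

$$E\big(\operatorname{tr}e^{\tau(M_t-I)}\mid\text{past}\big)\le e^{1/\nu}\operatorname{tr}e^{\tau(M_{t-1}-I)} .$$

The initial trace is at most $N$, and $\sum_{\nu\le N}1/\nu\le1+\log N$. For either sign of $\tau$, the final trace of the stopped process therefore has expectation at most $eN^2$. If the process is stopped, one of the two traces exceeds $e^{|\tau|/2}=N^6$. By Markov's inequality, this has probability at most $2eN^{-4}$. ∎

### Corollary 1

*Proof.* Apply Theorem 2 with $\rho=4\Gamma/\mu$, conditionally on the marks and on $Z$. By Lemma 3, with high probability every node lies on a circuit that meets $Z$.

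Let $F$ be the event that the circuits through some node cover at most $v/(2b)$ nodes altogether. The set $Z$ is independent of the circuits. Given $F$, it therefore misses the circuits through the first such node with probability at least $1/2$. Hence $\Pr(F)=O(N^{-3})$.

When the degrees are at most $D$, each node lies on at most $D/2$ circuits. Off $F$, one of them has at least $v/(bD)$ distinct nodes. ∎

### Lemma 4

*Proof.* Condition on $G^+$ and on circuits that satisfy Lemma 3(a) and Corollary 1. Since $\ell_k\le v/(bD)$, we have $\ell_t\le|\mathcal N_t(i)|\le D\ell_t$ for all $i$ and $t$. By the Chernoff bounds, with high probability, for all $i$ and $t$,

$$\frac\eta2\le|Z_t\cap\mathcal N_t(i)|\le2D\eta,\qquad\frac{\eta R}2\le|Z_{t-1}\cap\mathcal N_t(i)|\le2D\eta R.\tag{9}$$

Condition on sets $Z_t$ that satisfy (9). All the roots are then at level $k$.

By symmetry of $\mathcal N_t$, the possible children of $(j,t)$ correspond to $Z_{t-1}\cap\mathcal N_t(j)$. Each independently chooses $j$ with probability at least $1/(2D\eta)$. The expected number of children is thus at least $R/(4D)=2a\ge2\eta$. With high probability, every pair at a positive level has between $a$ and $2D\eta R$ children. As $a^k\ge n$, the bounds on the family sizes follow.

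A node $z$ is opened while finding the children of $(j,t)$ only in two cases: $z\in\mathcal N_t(j)$, or $z\in\mathcal N_t(i)$ for some $i\in Z_{t-1}\cap\mathcal N_t(j)$. By symmetry and (9), the number of such $j\in Z_t$ is at most

$$2D\eta+(2D\eta R)(2D\eta)\le8D^2\eta^2R .$$

Each $(j,t)$ belongs to one tree, and there are $k$ values of $t$. ∎

### Theorem 1

*Proof.* If $N\le v$, the cost is at most $v$ and both claims are immediate. Let $N>v$.

The forest depends only on $G$ and the permanent random numbers. By symmetry of $\mathcal N_t$, step 2 finds all the children of each pair. Hence every member of a family recovers the same family and the same blocks. This proves (a).

By (1) and $a^k\lesssim n$, there is a constant $C_1$, depending on $\varepsilon$ but not on $C_0$, such that

$$bD\ell_k\le(d\log N)^{C_1}\,n\,v^{(10k+15)/m}\le(d\log N)^{C_1}\,n\,v^{\varepsilon/2}.$$

Since $(1+\varepsilon)(1-\varepsilon/2)\ge1$, we have $v^{1-\varepsilon/2}\ge n(d\log N)^{C_0/2}$. Taking $C_0\ge2C_1$ ensures $v\ge bD\ell_k$, so Lemma 4 applies. As $N>v\ge2^{C_0}$, we may also take $C_0$ so large that the total failure probability $O(N^{-3})$ is at most $1/N$. Outside the failure event, all the families have at least $n$ nodes, so all the blocks have sizes in $[n,2n)$.

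The parent computations of step 1 are repeated in step 2, so only the latter need be counted. By Lemmas 3(a) and 4,

$$\frac1N\sum_ic(i)\le(2D\eta R)^k\cdot8kD^2\eta^2R\cdot\frac1N\sum_zc_0(z)\lesssim D^{2k+3}b^2\,n^{1+1/k}\lesssim v^{(20k+40)/m}\,n^{1+1/k}.$$

Now $(20k+40)/m\le1/(2k)$ and $v\le2n^2(d\log N)^{C_0}$. The average cost is therefore at most $n^{1+2/k}(d\log N)^C$ for a suitable $C$, and $2/k\le\varepsilon$. ∎

### Corollary 2

*Proof.* The sets $\beta_\kappa$ are fixed given the permanent random numbers. Part (a) follows by taking expectations of the indicators of $\kappa\in\Omega_s$ and of their products.

For (b), at most $d^\omega$ nodes lie within distance $\omega-1$ of any node, which together with Theorem 1 gives the cost. The anticipated variance is $\sum_\kappa\sigma_\kappa^2(1/\pi_{(\kappa)}-1)$. Since $1-\pi_{(\kappa)}\le(1-n/N)^{n_0}\le e^{-n_0n/N}$, we have $1/\pi_{(\kappa)}-1\le N/(n_0n)$. ∎

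### Corollary 3

*Proof.* First, Theorem 1 holds with a known upper bound $\bar N$ in place of $N$ in the parameters and the bounds, the cost being averaged over the actual nodes. Indeed, the matrix dimensions and the union bounds require only an upper bound on the order. Whether the graph has more than $v$ nodes can be decided by a breadth-first search of at most $v+1$ nodes, whose cost is absorbed by enlarging $C$.

Now form a graph on $A$ by joining two edges whenever they are consecutive in the sorted adjacency list of a common end node. This graph is connected and has degrees at most 4. Surveying one of its nodes requires surveying two nodes of $G$. Apply Theorem 1 to it. ∎

### Lemma 5

*Proof.* The binary tree has $K=N/(2r+1)$ nodes and diameter $2r$, and there are $K$ path tips. At least $K/(2n)$ clusters contain a tip. Fix one tip in each of them. At least $n-2r\ge n/2$ members of the cluster lie outside the path of that tip.

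A ball centred at such a member and containing the tip also contains every node within distance $2r$ of the point of attachment, and hence the whole binary tree. Thus at least $K/4$ initial nodes have cost at least $K$. The average cost is at least $K^2/(4N)=N/\{4(2r+1)^2\}$. ∎
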